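\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[numbers,sort]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{All-or-Nothing Privacy Amplification when Subsamples Are Reused in Multistage Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multistage sampling technique (MUST) of Zhao, Zhou and Liu is in general a tree, in which each subsample is reused to draw several smaller ones. Their privacy analysis follows a single branch. We ask how much privacy is lost when an adaptively chosen Gaussian mechanism with noise scale $\sigma$ is run on every leaf of a deep tree with branching number $s$ and sampling rate $q>1/s$ per stage. For Poisson stages there is a sharp threshold $\sigma_c$. Above it, the total privacy loss vanishes exponentially in the depth. Below it, the guarantee is asymptotically no better than with no noise. The threshold is finite exactly when $sq^2<1$, and we find its exact value when $sq^2$ is close enough to $1$. Sampling without replacement, under substitution, has the same threshold in the limit of large leaf size $m$. Drawing only the last stage with replacement raises the critical variance to an explicit multiple of $m/\log m$. If every stage uses replacement, no fixed amount of noise suffices. As a by-product, we answer a question of Giacomin, Lacoin and Toninelli on the hierarchical pinning model in the negative, for Gaussian disorder near the marginal case.
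\end{abstract}

\noindent\textbf{keywords}: branching process, differential privacy, hypercontractivity, multistage subsampling, privacy amplification (PA), sharp threshold.

\section{Introduction}
\subsection{Background}
A mechanism with differential privacy (DP) \cite{dmns} becomes more private when it is run on a secret random subsample. This is called privacy amplification (PA). Zhao, Zhou and Liu \cite{must} proposed MUST, in which the subsample is subsampled again, with replacement (WR) or without (WOR). In its general form (their Fig.~1), MUST draws several subsamples from the data, several more from each of those, and so on. The bag of little bootstraps \cite{blb} has this shape. So does a training run that loads a subset into faster storage and draws many smaller subsets from it.

The analysis in \cite{must} covers two stages, with one second-stage subsample for each first-stage subsample. Different releases therefore use independent samples. In a tree they do not. A record that is absent from a subsample is absent from all its descendants, so sibling leaves corroborate one another. We ask whether sampling still amplifies privacy when every leaf of a deep tree is analyzed, and how much noise this takes.

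\subsection{Related Work}
PA for one stage is treated in \cite{bbg}, with further results for WR in \cite{wca,sch24}. Lebeda et al.\ \cite{lebeda} show that composition for WOR under substitution is more delicate than for Poisson sampling. Schuchardt et al.\ \cite{sch25} analyze a two-level scheme for time series, and Chadha et al.\ \cite{chadha} privatize the bag of little bootstraps. Participation that is correlated across steps is studied in \cite{dg}, among others. We know of no analysis of nested reuse over many stages.

The closest results come from probability. The condition $sq^2<1$ is a Kesten--Stigum condition. Janson and Mossel \cite{jm} proved that such a condition governs reconstruction on trees when the leaves are observed through sufficiently strong noise. For $s=2$, our likelihood ratio satisfies the recursion of the hierarchical pinning model of \cite{dhv} at its annealed critical point. For that model, Giacomin, Lacoin and Toninelli \cite{glt,gltm} proved the free-energy counterparts of two statements below: the threshold is finite exactly when $sq^2<1$, and a second moment computation bounds it. They asked whether this bound is strict. Monthus and Garel \cite{mg} argue heuristically, for a related model, that the answer depends on the tail of the critical distribution.

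Junk and Lacoin \cite{jl} proved that strong and very strong disorder coincide for directed polymers. Our Lemma~\ref{lem:rare} follows their idea of searching many regions for one rare favorable event. The principle that slight noise destroys a function with no low-degree component is that of noise sensitivity \cite{bks}. We need it for functions that are not bounded in $L^2$, and obtain it from theorems of Nelson \cite{nelson} and Stein \cite{stein}.

\subsection{Our Work and Contributions}
\begin{itemize}
\item We prove that PA in a deep MUST tree is all or nothing. There is no interval of noise levels with intermediate behavior (Theorem~\ref{thm:main}).
\item We bound the threshold on both sides. The second moment bound is exact near $sq^2=1$ and strict in another range (Theorem~\ref{thm:exact}). This answers the question of \cite{glt} near the marginal case (Corollary~\ref{cor:pin}).
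\item We show that WOR trees with large leaves have the same threshold, for worst-case adaptive queries under substitution (Theorem~\ref{thm:wor}).
\item We find the cost of one WR stage, including its leading constant, and show that a tree of WR stages has no private regime (Theorem~\ref{thm:wr}).
\end{itemize}

\section{Preliminaries}\label{sec:prelim}
Datasets are multisets over a universe that contains $0$ and $1$. We write $\simeq_R$ for the remove/add relation and $\simeq_S$ for substitution.

\begin{defn}[privacy profile \cite{bbg}]
For $\alpha>0$ let $D_\alpha(P\|Q)=\sup_E\{P(E)-\alpha Q(E)\}$. The privacy profile of a family of mechanisms is $\Delta(\alpha)=\sup D_\alpha(\M(X)\|\M(X'))$, $\alpha\ge1$, where the supremum is over the family and over $X\simeq X'$. Every member is $(\epsilon,\delta)$-DP if and only if $\delta\ge\delta(\epsilon):=\Delta(e^\epsilon)$.
\end{defn}

Note that $D_1$ is the total variation distance $\TV$. If $L=dP/dQ$ and $p>1$, then
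\begin{equation}\label{eq:basic}
D_\alpha(P\|Q)\le\alpha^{1-p}\,\E_QL^p,\qquad
2\,\TV(P,Q)^2\le \mathrm{KL}(P\|Q)\le\frac{\E_QL^p-1}{p-1}.
\end{equation}
The moment $\E_QL^p$ is jointly convex in $(P,Q)$. Under adaptive composition, bounds on it multiply \cite{mironov}, and bounds on $\mathrm{KL}$ and $\TV$ add. Two Gaussians with covariance $\sigma^2I$ and means at distance $l$ have $\E_QL^p=e^{p(p-1)l^2/(2\sigma^2)}$ and $\TV\le l/\sigma$.

\begin{thm}[amplification and composition]\label{thm:known}
Let a family of mechanisms have profile $\Delta$ under $\simeq_S$.

\emph{(a)} \cite{bbg} If each member is preceded by WOR at rate $q$, the new profile satisfies $\Delta'(1+q(\alpha-1))\le q\Delta(\alpha)$ for $\alpha\ge1$.

\emph{(b)} \cite{drs,zdw} There is a pair with $D_\alpha(P\|Q)=D_\alpha(Q\|P)=\Delta(\alpha)$ for all $\alpha\ge1$. The adaptive composition of $s$ members has profile at most $D_\alpha(P^{\otimes s}\|Q^{\otimes s})=D_\alpha(Q^{\otimes s}\|P^{\otimes s})$.
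\end{thm}

\begin{thm}[Gaussian noise operator]\label{thm:ou}
Let $T_tF(w)=\E F(e^{-t}w+\sqrt{1-e^{-2t}}\,\xi)$ with $\xi\sim\N(0,I)$, in any dimension. Take norms with respect to $\N(0,I)$, and let $1<r<\infty$.

\emph{(a)} \cite{nelson} $\|T_tF\|_{1+(r-1)e^{2t}}\le\|F\|_r$ for $t\ge0$.

\emph{(b)} \cite[Ch.~III, Theorem~1 and its proof]{stein} The map $t\mapsto T_t$ extends to a holomorphic family of contractions of $L^r$ on the sector $|\arg z|<\frac\pi2(1-|2/r-1|)$.
\end{thm}

\section{MUST Trees and Their PA Effect}
\subsection{$d$-stage MUST with Reuse}
Fix an integer $s\ge2$ and a rate $q\in(1/s,1)$. Define
\[
p_0=\frac{\log s}{\log(1/q)},\qquad\text{so that } sq^{p_0}=1 .
\]
Then $p_0>1$, and $p_0<2$ exactly when $sq^2<1$.

\begin{defn}[MUST tree]
Take the $s$-ary tree of depth $d$. The root holds the dataset. The children of each node hold independent subsamples of that node's data, drawn by one of four schemes.

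\emph{(a)} MUSTpp uses Poisson sampling at rate $q$ in every stage. Neighbors are defined by $\simeq_R$.

\emph{(b)} In the other schemes $q=1/k$ for an integer $k$, a node at height $h$ holds $n_h=mk^h$ elements, and neighbors are defined by $\simeq_S$. MUSToo uses WOR in every stage. MUSTow uses WR in the last stage and WOR in the others. MUSTww uses WR in every stage.

The subsamples are secret. The leaves are visited in depth-first order. Leaf $i$, holding $Y_i$, releases $f_i(Y_i)+\N(0,\sigma^2I)$. The vector-valued query $f_i$ has $\ell_2$ sensitivity at most $1$ and may depend on the earlier releases. We write $\Delta_d(\alpha)$ and $\delta_d(\epsilon)$ for the profile of the whole transcript, maximized over such queries.
\end{defn}

The assumption $sq>1$ is what makes reuse economical. The tree reads $sqn$ records from a dataset of size $n$, while its leaves process $(sq)^dn$.

Let $\eta_d$ be the probability that a given record reaches at least one leaf. Even without noise, $\delta_d(\epsilon)\le\eta_d$. This bound is weak, since $\eta_d\ge1-1/(sq)$ in all four schemes (see Sec.~\ref{s:aux}).

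\begin{defn}[PA regimes]
Fix all parameters other than $d$. A scheme is \emph{private} if $\delta_d(0)\le Ce^{-cd}$ for some $C,c>0$. It is \emph{exposed} if $\eta_d-\delta_d(\epsilon)\to0$ for every $\epsilon\ge0$.
\end{defn}

As a baseline, suppose that each of the $s^d$ leaves gets its own independent chain of $d$ stages. The law of each leaf is unchanged.

\begin{pro}[no reuse]\label{pro:fresh}
If $sq^2<1$, independent chains are private for every $\sigma>0$ in all four schemes.
\end{pro}

Table~\ref{tab:main} compares this baseline with the results below. All proofs are in the Supplementary Materials.

\begin{table}[!htb]
\centering
\caption{Noise variance separating the exposed and private regimes when $sq^2<1<sq$}\label{tab:main}
\begin{tabular}{ll}
\toprule
scheme & critical $\sigma^2$\\
\midrule
independent chains & $0$\\
MUSTpp & $\sigma_c^2\in(0,\infty)$\\
MUSToo, $m\to\infty$ & $\sigma_c^2+o(1)$\\
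MUSTow, $m\to\infty$ & $(p_0-1+o(1))\,m/(2\log m)$\\
MUSTww, every $m$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{PA via Poisson Stages}
If $sq^2<1$, let $\chi$ be the unique positive solution of
\begin{equation}\label{eq:chi}
(1+q^2\chi)^s=1+\chi,\qquad\text{and put}\quad \sigma_2=\frac1{\sqrt{\log(1+\chi)}} .
\end{equation}

\begin{thm}[sharp threshold]\label{thm:main}
There is $\sigma_c=\sigma_c(s,q)\in(0,\infty]$ such that MUSTpp is private for every $\sigma>\sigma_c$ and exposed for every $\sigma<\sigma_c$. If $sq^2\ge1$, then $\sigma_c=\infty$. If $sq^2<1$, then
\[
(p_0-1)\,\sigma_2^2\le\sigma_c^2\le\sigma_2^2 .
\]
\end{thm}

The proof has two parts. First, an adversary can repeat any test in all subtrees $j$ levels below the root. This gives about $(sq)^j$ chances to detect the record and $s^j$ chances of a false alarm. Unless the tree is exposed, the likelihood ratio must therefore have bounded moments of every order below $p_0$. Second, under such a moment bound, any additional noise sends the likelihood ratio to $1$. It also lifts the bound to an order $p>p_0$, where each further stage contracts the remaining loss by about $sq^p<1$.

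\begin{thm}[value of the threshold]\label{thm:exact}
Let $sq^2<1$.

\emph{(a)} We have $\sigma_c=\sigma_2$ if some $M\ge(1+\chi)^3$ satisfies
\begin{equation}\label{eq:cert}
G(M):=\bigl(1+3q^2\chi+q^3(M-1-3\chi)\bigr)^s\le M .
\end{equation}
Such an $M$ exists for each $s$ when $sq^2$ is close enough to $1$. It also exists for each fixed value of $sq^2$ when $s$ is large enough.

\emph{(b)} If $q=s^{-\theta}$ with $3/4<\theta<1$ fixed, then $\sigma_c<\sigma_2$ for all large $s$.
\end{thm}

The exponent $3/4$ is also where the second moment stops giving the detection boundary for sparse Gaussian mixtures \cite{dj}.

Part (a) has a consequence for the hierarchical pinning model. For $B>2$, this model is defined by
\[
R_0=e^{\beta\omega-\beta^2/2+h},\qquad R_{n+1}=(R_nR_n'+B-1)/B,
\]
where $\omega\sim\N(0,1)$ and $R_n'$ is an independent copy of $R_n$. Let $h_c(\beta)$ be the largest $h$ at which the nonnegative free energy $\lim2^{-n}\E\log R_n$ vanishes. Then $h_c(0)=\log(B-1)$. Put $\beta_c=\sup\{\beta:h_c(\beta)=h_c(0)\}$. For $B<2+\sqrt2$, Theorem~1.4 of \cite{glt} gives $\beta_c\ge\hat\beta$, where $e^{\hat\beta^2}=B^2/(B-1)^2-1$. Question (3) in their Sec.~1.6 asks whether one can prove $\beta_c>\hat\beta$. We know of no earlier answer.

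\begin{cor}[hierarchical pinning]\label{cor:pin}
If $B<2+\sqrt2$ is close enough to $2+\sqrt2$, then $\beta_c=\hat\beta$.
\end{cor}

\subsection{PA via Stages without Replacement}
Under WOR, the presence of one record displaces another, so the exact recursion behind Theorem~\ref{thm:main} gives only a lower bound on the privacy loss. This does not move the threshold when the leaves are large.

\begin{thm}[threshold of MUSToo]\label{thm:wor}
If $\sigma<\sigma_c$, MUSToo is exposed for every $m$. If $\sigma>\sigma_c$, it is private for all $m\ge m_0(s,q,\sigma)$. If $sq^2<1$, there is also a finite $\sigma_1(s,q)$ above which it is private for every $m\ge1$.
\end{thm}

\subsection{PA via Stages with Replacement}
\begin{thm}[thresholds of MUSTow and MUSTww]\label{thm:wr}
\emph{(a)} Let $sq^2<1$ and $\zeta\in(0,1)$. For all $m\ge m_0(s,q,\zeta)$, MUSTow is
\[
\text{exposed if }\ \sigma^2\le(1-\zeta)\frac{(p_0-1)m}{2\log m},\qquad
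\text{private if }\ \sigma^2\ge(1+\zeta)\frac{(p_0-1)m}{2\log m}.
\]
\emph{(b)} MUSTww is exposed for every $m\ge1$ and every $\sigma>0$.
\end{thm}

For one release, \cite{must} finds that WR stages give a smaller amplified $\epsilon$ than WOR, possibly at some cost in $\delta$. In a deep tree that cost decides the comparison. The threshold in (a) is set by the rare leaves that consist entirely of copies of one record. In (b), whole subtrees are filled in this way.

\section{Numerical Examples}
Table~\ref{tab:num} evaluates Theorems~\ref{thm:main} and \ref{thm:exact}. Its entries are solutions of scalar equations and involve no simulation.

\begin{table}[!htb]
\centering
\caption{Thresholds for MUSTpp. The number $M$ satisfies \eqref{eq:cert}; the last row uses only Theorem~\ref{thm:main}.}\label{tab:num}
\begin{tabular}{ccccccc}
\toprule
$s$ & $q$ & $\chi$ & $M$ & $G(M)$ & $\sigma_c$ & $\lim\eta_d$\\
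\midrule
2 & 0.7 & 0.0833 & 2 & 1.90 & 3.54 & 0.816\\
8 & 1/3 & 0.3005 & 3 & 2.87 & 1.95 & 0.953\\
80 & 1/10 & 0.5464 & 5 & 4.42 & 1.51 & 0.9998\\
3 & 1/2 & 1.2111 & -- & -- & in $[0.85,1.13]$ & 0.764\\
\bottomrule
\end{tabular}
\end{table}

For example, let each node draw eight subsamples at rate $1/3$. With $\sigma=2$, the transcripts on neighboring datasets become indistinguishable as $d$ grows. With $\sigma=1.9$, a test detects the record with probability tending to $0.953$ and a false alarm rate tending to $0$.

\section{Discussion}
Reusing subsamples leaves the distribution of every leaf unchanged, yet it can remove all the protection that the noise provides. Poisson and WOR trees avoid this when each subsample is reused fewer than $1/q^2$ times and the noise exceeds a constant. Trees with WR stages need far more noise.

These results describe the limit $d\to\infty$, in which the fixed-size schemes use exponentially large datasets. Theorem~\ref{thm:wr} in particular rests on very rare events and does not show that a shallow WR tree is unsafe. We have not determined the behavior at $\sigma=\sigma_c$ in general, the threshold of MUSToo for a fixed small $m$, or the full set of $(s,q)$ with $\sigma_c=\sigma_2$. Non-Gaussian base mechanisms and rates that vary across stages are further directions.

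\begin{thebibliography}{99}\small
\bibitem{an} K.~Athreya and P.~Ney. \emph{Branching Processes}. Springer, 1972.
\bibitem{bbg} B.~Balle, G.~Barthe and M.~Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. \emph{NeurIPS}, 2018.
\bibitem{bks} I.~Benjamini, G.~Kalai and O.~Schramm. Noise sensitivity of Boolean functions and applications to percolation. \emph{Publ. Math. IH\'ES} 90, 1999.
\bibitem{chadha} K.~Chadha, J.~Duchi and R.~Kuditipudi. Resampling methods for private statistical inference. arXiv:2402.07131.
\bibitem{dhv} B.~Derrida, V.~Hakim and J.~Vannimenus. Effect of disorder on two-dimensional wetting. \emph{J. Stat. Phys.} 66, 1992.
\bibitem{dg} A.~Dong and A.~Ganesh. Privacy amplification for BandMF via $b$-min-sep subsampling. arXiv:2602.09338.
\bibitem{drs} J.~Dong, A.~Roth and W.~Su. Gaussian differential privacy. \emph{J. R. Stat. Soc. B} 84, 2022.
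\bibitem{dj} D.~Donoho and J.~Jin. Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32, 2004.
\bibitem{dmns} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{glt} G.~Giacomin, H.~Lacoin and F.~Toninelli. Hierarchical pinning models, quadratic maps and quenched disorder. \emph{Probab. Theory Related Fields} 147, 2010. arXiv:0711.4649.
\bibitem{gltm} G.~Giacomin, H.~Lacoin and F.~Toninelli. Marginal relevance of disorder for pinning models. \emph{Comm. Pure Appl. Math.} 63, 2010.
\bibitem{jm} S.~Janson and E.~Mossel. Robust reconstruction on trees is determined by the second eigenvalue. \emph{Ann. Probab.} 32, 2004.
\bibitem{jl} S.~Junk and H.~Lacoin. Strong disorder and very strong disorder are equivalent for directed polymers. arXiv:2402.02562.
\bibitem{blb} A.~Kleiner, A.~Talwalkar, P.~Sarkar and M.~Jordan. A scalable bootstrap for massive data. \emph{J. R. Stat. Soc. B} 76, 2014.
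\bibitem{lebeda} C.~Lebeda, M.~Regehr, G.~Kamath and T.~Steinke. Avoiding pitfalls for privacy accounting of subsampled mechanisms under composition. arXiv:2405.20769.
\bibitem{mironov} I.~Mironov. R\'enyi differential privacy. \emph{CSF}, 2017.
\bibitem{mg} C.~Monthus and T.~Garel. Critical points of quadratic renormalizations of random variables and phase transitions of disordered polymer models on diamond lattices. arXiv:0710.0735.
\bibitem{nelson} E.~Nelson. The free Markoff field. \emph{J. Funct. Anal.} 12, 1973.
\bibitem{sch25} J.~Schuchardt, M.~Dalirrooyfard, J.~Guzelkabaagac, A.~Schneider, Y.~Nevmyvaka and S.~G\"unnemann. Privacy amplification by structured subsampling for deep differentially private time series forecasting. arXiv:2502.02410.
\bibitem{sch24} J.~Schuchardt, M.~Stoian, A.~Kosmala and S.~G\"unnemann. Unified mechanism-specific amplification by subsampling and group privacy amplification. arXiv:2403.04867.
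\bibitem{stein} E.~Stein. \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}. Princeton University Press, 1970.
\bibitem{wca} Z.~Wang, G.~Cheng and J.~Awan. Differentially private bootstrap: new privacy analysis and inference strategies. arXiv:2210.06140.
\bibitem{must} X.~Zhao, R.~Zhou and F.~Liu. Enhancing trade-offs in privacy, utility, and computational efficiency through MUltistage Sampling Technique (MUST). arXiv:2312.13389.
\bibitem{zdw} Y.~Zhu, J.~Dong and Y.-X.~Wang. Optimal accounting of differential privacy via characteristic function. \emph{AISTATS}, 2022.
\end{thebibliography}

\newpage
\section*{Supplementary Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Notation and Auxiliary Lemmas}\label{s:aux}
Let $v$ be the record in which the neighbors differ, let $\lambda=sq>1$, and let $Z_j$ be the total number of copies of $v$ at depth $j$. In every scheme, $Z_{j+1}$ is conditionally a sum of independent Bernoulli variables with total mean $\lambda Z_j$. Hence $Z_j/\lambda^j$ is a martingale, and
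\begin{equation}\label{eq:var}
\mathrm{Var}\bigl(Z_{j+i}/\lambda^i\mid\text{first $j$ stages}\bigr)\le Z_j\sum_{l\ge1}\lambda^{-l}=\frac{Z_j}{\lambda-1}.
\end{equation}
In particular $\eta_d\ge(\E Z_d)^2/\E Z_d^2\ge1-1/\lambda$.

In MUSTpp and MUSToo, the set $A$ of nodes holding $v$ is a Galton--Watson tree with $\Bin(s,q)$ offspring. Its survival probability is $\eta=\lim\eta_d$. Almost surely on survival, $Z_j/\lambda^j$ has a positive limit \cite[Ch.~I]{an}.

Let $Q_d=\N(0,I)$ with one coordinate per leaf. Let $P_d$ be the law obtained by adding $1/\sigma$ to the coordinates of the leaves in $A$. Then
\begin{equation}\label{eq:rec}
P_{d+1}=(qP_d+(1-q)Q_d)^{\otimes s},\qquad Q_{d+1}=Q_d^{\otimes s}.
\end{equation}
Write $L_d=L_d^\sigma=dP_d/dQ_d$. Its moments are taken under $Q_d$. The ratio $L_d^\sigma$ is an average of functions $e^{\langle a,w\rangle-|a|^2/2}$, and $T_t$ replaces $a$ by $e^{-t}a$ in each. Therefore
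\begin{equation}\label{eq:noise}
T_tL_d^\sigma=L_d^{\sigma e^t}.
\end{equation}

All lower bounds use the \emph{counting example}. Every leaf counts its ones, $X$ has $v=1$ and zeros elsewhere, and $X'$ has only zeros. In MUSTpp and MUSToo the transcript divided by $\sigma$ has laws $P_d$ and $Q_d$, so
\begin{equation}\label{eq:lower}
\Delta_d(\alpha)\ge D_\alpha(P_d\|Q_d).
\end{equation}
The next lemma is the usual reduction of adaptive Gaussian queries to one dimension.

\begin{lem}[simulation]\label{lem:sim}
Let $d\ge1$. Let $(Y_i,Y_i^+)_i$ be random pairs of neighboring or equal datasets, jointly independent of $A$. Let $\nu$ be the law of the transcript when each leaf uses $Y_i$, and $\nu^+$ its law when the leaves in $A$ use $Y_i^+$ instead. Then one Markov kernel maps $Q_d$ to $\nu$ and $P_d$ to $\nu^+$. Also $\nu^+\ge(1-q)^s\nu$.
\end{lem}
\begin{proof}
Given an input $w$, draw the pairs and visit the leaves in order. At leaf $i$ put $g=f_i(Y_i^+)-f_i(Y_i)$, so $|g|\le1$, and output
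\[
f_i(Y_i)+\sigma w_ig+\N(0,\sigma^2(I-gg^\top)).
\]
This has law $\N(f_i(Y_i),\sigma^2I)$ if $w_i\sim\N(0,1)$, and law $\N(f_i(Y_i^+),\sigma^2I)$ if $w_i\sim\N(1/\sigma,1)$. The $w_i$ are independent given $A$, which proves the first claim. The second holds because $A$ contains no leaf with probability at least $(1-q)^s$.
\end{proof}

Say that a sequence obeying \eqref{eq:rec} \emph{separates} if there are events $E_d$ with $Q_d(E_d)\to0$ and $\liminf P_d(E_d)\ge\eta$. By \eqref{eq:lower}, separation implies that MUSTpp and MUSToo are exposed.

\begin{lem}[rare events]\label{lem:rare}
There is $C_0=C_0(s,q)$ with the following property. If a sequence obeying \eqref{eq:rec}, with any initial pair, does not separate, then
\[
P_d(E)\le C_0\,Q_d(E)^{1-1/p_0}\qquad\text{for all $d$ and all events $E$.}
\]
\end{lem}
\begin{proof}
Let $a=P_d(E)$ and $b=Q_d(E)$. An observation at depth $d+j$ consists of $s^j$ blocks of depth $d$. Let $E^{j,r}$ be the event that at least $r$ blocks lie in $E$. Under $P_{d+j}$, given the first $j$ generations of $A$, the blocks are independent and $Z_j$ of them have law $P_d$. So
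\begin{equation}\label{eq:boost}
P_{d+j}(E^{j,r})\ge\Pr(\Bin(Z_j,a)\ge r),\qquad Q_{d+j}(E^{j,r})\le(s^jb)^r .
\end{equation}
Fix $l$ with $\Pr(\Bin(Z_l,\eta/2)\ge2)\ge\eta/2$. This is possible because the left side tends to $\eta$. Call $E$ \emph{good} if $a\ge\eta/2$ and $b\le b_0:=s^{-2l}/2$.

One good event forces separation. Indeed, if $E$ is good, then by \eqref{eq:boost} $E^{l,2}$ is good and has $Q$-probability at most $b/2$. Iterating gives good events $F_i$ at depths $d+il$ with $Q$-probability at most $2^{-i}$. Write a large depth $N$ as $d+il+j$ with $\sqrt N\le j<\sqrt N+l$. Then
\[
Q_N(F_i^{j,1})\le s^j2^{-i}\to0,\qquad P_N(F_i^{j,1})\ge1-\E(1-\eta/2)^{Z_j}\to\eta .
\]

Now suppose that no event is good. Fix $w\in(0,1]$ with $\Pr(\inf_jZ_j/\lambda^j\ge w)\ge3\eta/4$. Given $E$ with $a>0$, let $j$ be the least integer with $w\lambda^ja\ge2$. Then $j\ge1$ and $\lambda^j\le2\lambda/(wa)$. By \eqref{eq:boost},
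\[
P_{d+j}(E^{j,1})\ge\tfrac34\eta(1-e^{-2})\ge\eta/2 .
\]
Since $E^{j,1}$ is not good, $s^jb>b_0$. Put $\kappa=1-1/p_0$, so that $s^\kappa=\lambda$. Then $b^\kappa>b_0^\kappa\lambda^{-j}\ge b_0^\kappa wa/(2\lambda)$.
\end{proof}

\begin{lem}[moments]\label{lem:mom}
For $1<p\le2$, the numbers $u_d=\E L_d^p-1$ satisfy $u_{d+1}\le(1+q^pu_d)^s-1$, with equality for $p=2$.
\end{lem}
\begin{proof}
Let $\psi(y)=(1+y)^p-1-py$ for $y>-1$. Since $1+qy\ge q(1+y)$, we have $q^2\psi''(qy)\le q^p\psi''(y)$. Integrating twice from $0$ gives $\psi(qy)\le q^p\psi(y)$, with equality for $p=2$. Taking $y=L_d-1$ gives $\E(1-q+qL_d)^p\le1+q^pu_d$. Now apply \eqref{eq:rec}.
\end{proof}

\section{Proof of Proposition \ref{pro:fresh}}
\begin{proof}
A leaf contains $v$ with probability $\pi\le q^d$. Given the earlier releases, its output has law $(1-\pi)\nu+\pi\nu_1$, where $\nu$ is the law given that $v$ is absent. The law $\nu$ is the same for both neighbors. Two leaf datasets differ in at most $m$ elements. For Poisson sampling, couple the other records and read $m$ as $1$. Joint convexity gives $\E_\nu(d\nu_1/d\nu)^2\le e^{m^2/\sigma^2}$. By \eqref{eq:basic} with $p=2$, the output has KL divergence at most $q^{2d}e^{m^2/\sigma^2}$ from $\nu$.

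Summing over leaves, both transcripts have KL divergence at most $(sq^2)^de^{m^2/\sigma^2}$ from one common law. Apply \eqref{eq:basic} and the triangle inequality for $\TV$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\begin{proof}
Let $\sigma_c$ be the infimum of the noise levels at which $(P_d,Q_d)$ does not separate, with $\inf\emptyset=\infty$. MUSTpp is then exposed for $\sigma<\sigma_c$.

\emph{Step 1: moment bounds.} Suppose there is no separation at noise level $\tau$. Apply Lemma~\ref{lem:rare} to $E=\{L_d^\tau>x\}$. Since $P_d(E)\ge xQ_d(E)$, we get $Q_d(L_d^\tau>x)\le(C_0/x)^{p_0}$. So $\sup_d\|L_d^\tau\|_r<\infty$ for all $r<p_0$. By \eqref{eq:noise} and Theorem~\ref{thm:ou}(a),
\begin{equation}\label{eq:hyper}
\sup_d\|L_d^\sigma\|_p<\infty\qquad\text{whenever }\sigma\ge\tau\text{ and }1<p<1+(p_0-1)\sigma^2/\tau^2 .
\end{equation}

\emph{Step 2: location of $\sigma_c$.} By Lemma~\ref{lem:mom}, $\chi_d=\mathrm{Var}(L_d^\sigma)$ satisfies $\chi_{d+1}=g(\chi_d)$, where $g(x)=(1+q^2x)^s-1$ and $\chi_0=e^{1/\sigma^2}-1$. The function $g$ is strictly convex, with $g(0)=0$ and $g'(0)=sq^2$.

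If $sq^2\ge1$, then $\chi_d\to\infty$ for every $\sigma$. This contradicts \eqref{eq:hyper} for large $\sigma$. So no such $\tau$ exists, and $\sigma_c=\infty$.

If $sq^2<1$, then $\chi_d\to0$ for $\sigma>\sigma_2$ and $\chi_d\to\infty$ for $\sigma<\sigma_2$. The first fact gives $\sigma_c\le\sigma_2$. By the second and \eqref{eq:hyper}, every $\sigma$ with $\sigma^2>\tau^2/(p_0-1)$ is at least $\sigma_2$. Hence $\tau^2\ge(p_0-1)\sigma_2^2$, and the same bound holds for $\sigma_c^2$.

\emph{Step 3: convergence above $\sigma_c$.} Let $\sigma>\sigma_c$, and choose $\tau<\sigma$ without separation. Fix $r\in(1,p_0)$ and define
\[
F_d(z)=\E\bigl[\mathrm{sign}(L_d^\sigma-1)\cdot T_z(L_d^\tau-1)\bigr].
\]
By Theorem~\ref{thm:ou}(b), these functions are holomorphic on a sector that does not depend on $d$, and are bounded there by $1+\sup_d\|L_d^\tau\|_r$. For real $z>0$ with $\tau e^z>\sigma_2$, \eqref{eq:noise} and Step 2 give
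\[
|F_d(z)|\le\|L_d^{\tau e^z}-1\|_2\to0 .
\]
By Vitali's convergence theorem, $F_d\to0$ on the whole sector. At $z=\log(\sigma/\tau)$ this says that $\|L_d^\sigma-1\|_1\to0$. By \eqref{eq:hyper}, $L_d^\sigma$ is also bounded in $L^{p'}$ for some $p'>p_0$. Uniform integrability now gives
\begin{equation}\label{eq:conv}
\E(L_d^\sigma)^p\to1\qquad\text{for some }p\in(p_0,2].
\end{equation}

\emph{Step 4: privacy.} For this $p$, Lemma~\ref{lem:mom} gives $u_{d+1}\le(sq^p+o(1))u_d$. Since $sq^p<1$, $u_d$ decays exponentially. By \eqref{eq:basic}, so does $\TV(P_d,Q_d)$. Under Poisson sampling the other records are sampled independently of $A$. Lemma~\ref{lem:sim} with $Y_i^+=Y_i\cup\{v\}$ therefore gives $\delta_d(0)\le\TV(P_d,Q_d)$.
\end{proof}

\section{Proofs of Theorem \ref{thm:exact} and Corollary \ref{cor:pin}}
\begin{proof}[Proof of Theorem \ref{thm:exact}]
(a) Take $\sigma=\sigma_2$, so that $\mathrm{Var}(L_d)=\chi$ for all $d$. We have $\E L_0^3=(1+\chi)^3$. Expanding $(1+q(L_d-1))^3$ gives $\E L_{d+1}^3=G(\E L_d^3)$. Since $G$ is increasing, \eqref{eq:cert} gives $\E L_d^3\le M$ for all $d$. By Cauchy--Schwarz,
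\[
\chi^2\le\E|L_d-1|\cdot\E|L_d-1|^3\le(M+1)\,\E|L_d-1| .
\]
By \eqref{eq:lower}, MUSTpp is not private at $\sigma_2$. Theorem~\ref{thm:main} then forces $\sigma_c=\sigma_2$.

It remains to find $M$ in the two cases. Since $g(x)\ge sq^2x+(sq^2x)^2/4$, we have $\chi\le4(1-sq^2)/(sq^2)^2$.

If $s$ is fixed and $sq^2\uparrow1$, then $\chi\to0$ and $G(M)\to(1+s^{-3/2}(M-1))^s$. This limit equals $1$ at $M=1$ and has slope $s^{-1/2}<1$ there. So a fixed $M$ slightly above $1$ works.

If $sq^2$ is fixed and $s\to\infty$, then $\chi$ is bounded and $sq^3\to0$. By \eqref{eq:chi},
\[
G(M)\le\bigl((1+q^2\chi)^3+q^3M\bigr)^s\le(1+\chi)^3e^{sq^3M}.
\]
So $M=e(1+\chi)^3$ works for large $s$.

(b) For large $s$, the point $x=2s^{2\theta-1}\log s$ satisfies $g(x)>x$. Thus $\chi<x$, and $\sigma_2^{-2}\le(2\theta-1+o(1))\log s$.

Fix $p\in(1/\theta,2)$ and let $s$ be so large that $sq^p\le1/4$. If $u_d\le1/(sq^p)$, Lemma~\ref{lem:mom} gives $u_{d+1}\le(e-1)sq^pu_d\le u_d/2$. So there is no separation when $e^{p(p-1)/(2\sigma^2)}\le s^{\theta p-1}$. Hence
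\[
\sigma_c^{-2}\ge\frac{2(\theta p-1)}{p(p-1)}\log s .
\]
At $p=2$ the coefficient equals $2\theta-1$, and its logarithmic derivative is $\theta/(2\theta-1)-3/2<0$. Choose $p$ slightly below $2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pin}]
Take $s=2$, $q=(B-1)/B$ and $\sigma^{-2}=2\beta^2$. At $h=\log(B-1)$, induction shows that $R_{d+1}$ has the law of $(B-1)(1-q+qL_d)$ under $Q_d$. Solving \eqref{eq:chi} shows that $\sigma_2$ corresponds to $\hat\beta$. For $B$ near $2+\sqrt2$ and $\beta>\hat\beta$, Theorem~\ref{thm:exact}(a) gives $\sigma<\sigma_c$. So there are separating events $E_d$.

The function $L_d-(1-\eta_d)$ is nonnegative. Its integral over the complement of $E_d$ is
\[
1-P_d(E_d)-(1-\eta_d)(1-Q_d(E_d))\to0 .
\]
So $L_d\to1-\eta=(B-1)^{-2}$ in probability, and hence $R_n\to1$ in probability.

We finish with the fractional moment argument of \cite{glt}. Choose $\gamma<1$ with $B^\gamma>2$, and let $a_n=\E(R_n-1)_+^\gamma$. Since $\E R_n=B-1$, we have $a_n\to0$. Fix $n$ with $a_n<B^\gamma-2$. By continuity this inequality persists for slightly larger $h$. For every $h$, subadditivity of $x^\gamma$ gives $a_{n+1}\le(2a_n+a_n^2)/B^\gamma$. So the sequence stays bounded at the larger $h$, and the free energy vanishes there. Thus $h_c(\beta)>h_c(0)$ for all $\beta>\hat\beta$.
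\end{proof}

\section{Proof of Theorem \ref{thm:wor}}
We first show that WOR stages contract any profile that is already small. We then compare a bounded number of WOR stages with Poisson stages.

\begin{lem}[contraction]\label{lem:contract}
Let $sq^2<1$, $p>p_0$ and $K\ge1$. There is $\gamma=\gamma(s,q,p,K)>0$ with the following property. Suppose that all stages except possibly the last $d_0$ use WOR, and that $\Delta_{d_0}(\alpha)\le\min\{\gamma,K\alpha^{1-p}\}$ for all $\alpha\ge1$. Then the scheme is private.
\end{lem}
\begin{proof}
Let $\Delta$ be a profile that vanishes at infinity. The pair in Theorem~\ref{thm:known}(b) is then mutually absolutely continuous. Let $L$ be its likelihood ratio. For $r\ne0,1$, Taylor's formula at $1$ gives
\[
\frac{L^r-1-r(L-1)}{r(r-1)}=\int_1^\infty(L-x)_+x^{r-2}dx+\int_0^1(x-L)_+x^{r-2}dx .
\]
Take expectations, using $\E_Q(x-L)_+=x\Delta(1/x)$ for $x\le1$. This yields
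\[
I_r(\Delta):=\int_1^\infty\Delta(\alpha)(\alpha^{r-2}+\alpha^{-r-1})\,d\alpha=\frac{\E_QL^r-1}{r(r-1)} .
\]
Fix $r\in(p_0,\min\{p,2\})$, and fix $c\in(0,1)$ with $\rho:=2sq^r/(1+c)<1$. Define
\[
J=I_r-cI_{1/2}=\int_1^\infty\Delta(\alpha)w(\alpha)\,d\alpha,\qquad
w(\alpha)=\alpha^{r-2}\phi(\alpha^{1/2-r}),
\]
where $\phi(u)=1-2cu+u^2\ge1-c^2$. Since $w>0$, $J$ is monotone in $\Delta$. The AM--GM inequality gives $I_{1/2}\le I_r\le J/(1-c)$.

\emph{Subsampling.} Let $\alpha'=1+q(\alpha-1)$, so that $\max\{1,q\alpha\}\le\alpha'\le\alpha$. For $u\le u'\le1$, convexity gives
\[
\phi(u')\le\max\{\phi(u),\phi(1)\}\le\frac{2\phi(u)}{1+c}.
\]
Hence $w(\alpha')\le2q^{r-2}w(\alpha)/(1+c)$. By Theorem~\ref{thm:known}(a) and a change of variables, the subsampled profile satisfies
\[
J(\Delta')\le q^2\int_1^\infty\Delta(\alpha)w(\alpha')\,d\alpha\le\frac\rho s\,J(\Delta).
\]

\emph{Composition.} Passing to the $s$-fold product raises $\E_QL^r$ and $\E_QL^{1/2}$ to the power $s$. It therefore replaces each $I\in\{I_r,I_{1/2}\}$ by $sI+O(I^2)$. So it replaces $J\le1$ by $sJ+O(J^2)$, with constants depending only on $s,r,c$.

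For $d\ge d_0$, the tree of depth $d+1$ is an adaptive composition of $s$ mechanisms. Each is a fresh WOR draw followed by a tree of depth $d$. By Theorem~\ref{thm:known}(b),
\[
J(\Delta_{d+1})\le\rho J(\Delta_d)+CJ(\Delta_d)^2\qquad\text{when }J(\Delta_d)\le1 .
\]
We also have $J(\Delta_{d_0})\le2\int_1^\infty\min\{\gamma,K\alpha^{1-p}\}\alpha^{r-2}d\alpha$. This tends to $0$ with $\gamma$, because $r<p$. For small $\gamma$, therefore, $J(\Delta_d)$ decays exponentially. Finally, $\Delta_d(\alpha)\ge\Delta_d(1)-(\alpha-1)$, so $J(\Delta_d)\ge\frac12\Delta_d(1)^2\min_{[1,2]}w$.
\end{proof}

Label the records, and let $n_u$ be the size of node $u$. A \emph{configuration} assigns to each node a set $S_u$ of records other than $v$, contained in the set of its parent. For a subtree $A$ containing the root, let $U_A$ be the uniform law on configurations with $|S_u|=n_u-\mathbf 1\{u\in A\}$. In MUSToo, $U_A$ is the law of the other records given that $v$ occupies exactly $A$. Write $U_\circ$ for the case where $A$ is the root alone.

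\begin{lem}[displaced records]\label{lem:couple}
Fix the depth. Draw a configuration from $U_\circ$, and delete a uniformly chosen record from each leaf in $A$. The law of the resulting leaf sets is within $e_m$ in $\TV$ of their law under $U_A$. Here $e_m$ does not depend on $A$, and $e_m\to0$ as $m\to\infty$.
\end{lem}
\begin{proof}
Build up $A$ one node at a time, parents first. Consider a step from $A_1$ to $A_2=A_1\cup\{u\}$. Call a record of $S_u$ \emph{idle} if it belongs to no child of $u$. Starting from $U_{A_1}$, delete a uniformly chosen idle record from $S_u$, and declare failure if there is none.

Take a configuration in the support of $U_{A_2}$ with $N$ idle records at $u$. It has $n_{\mathrm{parent}(u)}-n_u$ preimages, each with $N+1$ idle records. Apart from failure, the resulting law thus has density proportional to $1/(N+1)$ with respect to $U_{A_2}$. If $u$ is a leaf, $N=m-1$ and the step is exact.

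If $u$ is internal, its children are independent uniform subsets of $S_u$ of size $qn_u$, under both $U_{A_1}$ and $U_{A_2}$. Under both laws, the idle count has mean $((1-q)^s+o(1))n_u$. Its variance is at most $n_u$, because the idle indicators are negatively correlated. Fix a small $\zeta>0$. The event that there is no failure and $|(N+1)/n_u-(1-q)^s|\le\zeta$ has probability tending to $1$ under both the resulting law and $U_{A_2}$. On this event the density is constant up to a factor $1+O(\zeta)$. Since $\zeta$ is arbitrary, the two laws are $o(1)$ apart in $\TV$.

The errors add over the boundedly many steps, and there are finitely many $A$. Deletions at internal nodes leave the leaf sets unchanged, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wor}]
Exposure for $\sigma<\sigma_c$ follows from separation and \eqref{eq:lower}.

Let $\sigma>\sigma_c$ and take $p$ from \eqref{eq:conv}. Put $a=(1-q)^s$ and $K=2a^{1-p}+1$, and take $\gamma$ from Lemma~\ref{lem:contract}. Fix $d_0\ge1$ with $\E L_{d_0}^p\le2$ and $\TV(P_{d_0},Q_{d_0})\le\gamma/4$.

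Consider $X\simeq_SX'$ and a tree of depth $d_0$. Let $Y_i$ be the leaf datasets under $U_\circ$, drawn independently of $A$. Let $Y_i^+$ be $Y_i$ with a uniformly chosen record replaced by the value of $v$ in $X$. Lemma~\ref{lem:sim} gives laws $\nu$ and $\nu_X^+$. The same construction for $X'$ gives the same $\nu$ and a law $\nu_{X'}^+\ge a\nu$. By Lemma~\ref{lem:couple}, the true transcript laws are within $e_m$ of $\nu_X^+$ and $\nu_{X'}^+$. Data processing and \eqref{eq:basic} give
\begin{align*}
\Delta_{d_0}(1)&\le2e_m+\gamma/2,\\
\Delta_{d_0}(\alpha)&\le(1+\alpha)e_m+D_{a\alpha}(P_{d_0}\|Q_{d_0})\le(1+\alpha)e_m+2(a\alpha)^{1-p}.
\end{align*}

For large $\alpha$ we use a cruder bound. Given the sampled indices, the transcript is a composition of $s^{d_0}$ Gaussian mechanisms on neighboring or equal inputs. By joint convexity, its likelihood ratio has third moment at most $\alpha_0:=\exp(3s^{d_0}/\sigma^2)$. So $\Delta_{d_0}(\alpha)\le\alpha_0\alpha^{-2}\le\alpha^{1-p}$ for $\alpha\ge\alpha_0$, whatever $m$ is.

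Once $m$ is so large that $e_m\le\gamma/4$ and $(1+\alpha_0)e_m\le\alpha_0^{1-p}$, these bounds give $\Delta_{d_0}(\alpha)\le\min\{\gamma,K\alpha^{1-p}\}$ for all $\alpha\ge1$. Lemma~\ref{lem:contract} shows that MUSToo is private.

For the last claim, a single Gaussian mechanism with $\sigma\ge1$ has $\Delta_0(\alpha)\le\min\{1/\sigma,e/\alpha\}$. Apply Lemma~\ref{lem:contract} with $d_0=0$, $p=2$ and $K=e$.
\end{proof}

\section{Proof of Theorem \ref{thm:wr}}
\begin{proof}[Proof of (a)]
If a node at height $1$ holds $v$, each of its leaves receives $l$ copies with probability $\pi_l=\Pr(\Bin(m,q/m)=l)$. We have $\pi_0\ge1/2$, $\pi_l\le1/l!$ and $\pi_m=(mk)^{-m}$.

\emph{Exposure.} In the counting example, the transcript laws obey \eqref{eq:rec}, with the tree of depth $1$ as the initial pair $(P,Q)$. Put $y=m/\sigma$, and let $E$ be the event that the first leaf outputs more than $p_0m$. With $\bar\Phi$ the standard normal tail,
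\[
P(E)\ge\pi_m\bar\Phi((p_0-1)y),\qquad Q(E)\le e^{-p_0^2y^2/2}.
\]
As $y\to\infty$, it follows that
\[
\log\frac{P(E)}{Q(E)^{1-1/p_0}}\ge(1-o(1))\frac{(p_0-1)y^2}{2}-m\log(mk).
\]
The hypothesis gives $(p_0-1)y^2/2\ge m\log m/(1-\zeta)$. So the right side exceeds $\log C_0$ for large $m$, uniformly in $\sigma$. By Lemma~\ref{lem:rare} the sequence separates. Since $\eta_d\le\Pr(Z_{d-1}>0)\to\eta$, the scheme is exposed.

\emph{Privacy.} Choose $p>p_0$ with $\theta:=(p-1)/((1+\zeta)(p_0-1))<1$. Let $\M$ be one WR draw from $mk$ records, followed by a Gaussian mechanism. Let $\nu_l$ be its output law on $X$ given that $v$ is drawn $l$ times. Then $\M(X)=\sum_l\pi_l\nu_l$ and $\M(X')\ge\nu_0/2$.

Overwriting $l$ draws by $v$ couples the samples behind $\nu_0$ and $\nu_l$. Joint convexity then gives $\|d\nu_l/d\nu_0\|_{L^p(\nu_0)}\le e^{(p-1)l^2/(2\sigma^2)}$. By Minkowski's inequality and the hypothesis on $\sigma$,
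\[
\E_{\M(X')}\Bigl(\frac{d\M(X)}{d\M(X')}\Bigr)^p\le2^{p-1}\Bigl(\sum_{l=0}^m\frac1{l!}\,e^{\theta l^2(\log m)/m}\Bigr)^p .
\]
For $3\le l\le m$ we have $(\log m)/m\le(\log l)/l$. The sum is therefore at most $3e^2+\sum_{l\ge3}l^{\theta l}/l!$, which is finite and does not depend on $m$. Also $\TV(\M(X),\M(X'))\le\sum_l\pi_ll/\sigma=q/\sigma$.

Composing $s$ such mechanisms and using \eqref{eq:basic} gives $\Delta_1(\alpha)\le\min\{sq/\sigma,K\alpha^{1-p}\}$, with $K$ independent of $m$. Since $\sigma\to\infty$ with $m$, Lemma~\ref{lem:contract} applies with $d_0=1$ for large $m$.
\end{proof}

\begin{proof}[Proof of (b)]
Use the counting example. Fix $c\in(1,p_0)$, and let $h=h(d)$ be the least integer with $s^h\ge d^c$. Since $k=s^{1/p_0}$, we have $h=O(\log d)$ and $n_h\log n_{h+1}=o(d)$.

Let $E_d$ be the event that, for some node at height $h$, the outputs of its $s^h$ leaves average more than $m/2$. Under $X'$, its probability is at most $s^d\exp(-s^hm^2/(8\sigma^2))\to0$.

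Call a node \emph{full} if all its elements are copies of $v$. Every leaf below a full node has count $m$. So, given that some node at height $h$ is full, $E_d$ has probability $1-o(1)$ under $X$.

Put $j_1=d-h-1$. At least $Z_{j_1}/n_{h+1}$ nodes at depth $j_1$ hold $v$. Each of them independently has a full child with probability at least $n_{h+1}^{-n_h}=e^{-o(d)}$. Thus $E_d$ has probability $1-o(1)$ given $Z_{j_1}\ge\lambda^{d/2}$. Since $\eta_d\le\Pr(Z_{j_1}>0)$, it remains to prove that
\begin{equation}\label{eq:dich}
\Pr(0<Z_{j_1}<\lambda^{d/2})\to0 .
\end{equation}

Fix integers $N$ and $j_0$. For large $d$, all nodes at depth at most $j_0$ have size at least $2N$. Suppose that $j<j_0$ and $1\le Z_j\le N$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, the conditional probability that $Z_{j+1}=0$ is at least $e^{-2\lambda N}$. So $Z_j$ stays in $[1,N]$ through depth $j_0$ with probability at most $(1-e^{-2\lambda N})^{j_0}$.

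Suppose instead that $Z_j$ first exceeds $N$ at some $j\le j_0$. By \eqref{eq:var} and Chebyshev's inequality, $Z_{j_1}\ge\lambda^{j_1-j}Z_j/2$ except with conditional probability at most $4/(N(\lambda-1))$. This lower bound exceeds $\lambda^{d/2}$ for large $d$.

The upper limit in \eqref{eq:dich} is therefore at most $(1-e^{-2\lambda N})^{j_0}+4/(N(\lambda-1))$. Let $j_0\to\infty$ and then $N\to\infty$.
\end{proof}

\end{document}
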